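# Level repulsion in complex symmetric random matrices has a shell structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the classical random matrix ensembles, the repulsion within a cluster of eigenvalues is a product over pairs. We show that this fails for complex symmetric matrices (class AI†), and determine the collision law for any fixed number $n$ of eigenvalues. For a continuous, positive, rapidly decaying matrix density, the $n$-point function of a cluster of size $\epsilon$ vanishes as $\epsilon^{n(n-1)/2+E_n}\log^{w_n}(1/\epsilon)$. Here $E_n$ is the ground-state energy of $n$ free fermions in a planar harmonic trap, and the logarithm is absent exactly at the closed shells $n=3,6,10,\dots$. The dependence on the shape of the cluster is an explicit Coulomb integral. Conditioned on the collision, the matrix approaches one whose Jordan blocks form a staircase. For the Gaussian ensemble, the asymptotics is uniform in the matrix size and throughout the bulk.

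***Introduction.—*** Level repulsion is the most familiar signature of random matrix statistics. In the Wigner–Dyson ensembles, $n$ nearby levels carry the weight $|\Delta|^\beta$, with $\Delta=\prod_{i<j}(z_i-z_j)$ [1]. In Ginibre's ensemble they carry $|\Delta|^2$ [2]. In both cases, the law for two levels determines the law for any number.

Complex symmetric matrices describe open systems with reciprocity, and form one of the three bulk classes of non-Hermitian random matrices [3]. Their pair repulsion, $|z_1-z_2|^2\log(1/|z_1-z_2|)$, was first obtained from $2\times2$ matrices [3,4]. Recently, Xiao, Chen, and Ryu identified the Gaussian joint density as a Calogero scattering state at the critical coupling, and extended the pair law to every matrix size [5]. Their work has led to finite-size formulas for spacing ratios [6], and the pair logarithm has been traced in parametric correlations [7]. Reference [5] also finds many-eigenvalue interactions in the classes with transposition symmetry. In the self-dual class these are polynomial and leave the collision law $|\Delta|^2$ intact. This raises a question for the symmetric class: what is its repulsion law when more than two eigenvalues meet?

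In this Letter, we answer the question for every $n$. The exponent is found by filling the shells of a two-dimensional oscillator, with the occupied states recording the Jordan blocks of a nearby degenerate matrix.

The geometric tools are classical. Resolution of singularities gives asymptotics of power–logarithm type for volumes of this kind, without giving the exponents [8]. We use transversal families in the sense of Arnold and Slodowy [9], studied for symmetric spaces by Sekiguchi [10], and an induction over nilpotent orbits of the kind familiar from the theory of orbital integrals [11]. To our knowledge, the exponents, logarithms, and shape functions below are new for general $n$.

***Shells and the collision law.—*** For a partition $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$, define
$$E(\lambda)=\sum_i\sum_{j=1}^{\lambda_i}(i+j-2).\tag{1}$$
This is the energy, above the zero point, of fermions occupying the oscillator states $(i-1,j-1)$ in the diagram of $\lambda$. Write
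$$n=\tfrac12s(s+1)+r,\qquad 0\le r\le s .$$
The partitions of $n$ with least energy, the *ground states*, are obtained from the staircase $(s,s-1,\dots,1,0)$ by adding one box to $r$ of its $s+1$ rows. Let $\lambda^+$ use the first $r$ rows and $\lambda^-$ the last $r$. Set
$$E_n=\frac{s^3-s}{3}+rs,\qquad \gamma_n=\binom n2+E_n,\qquad w_n=r(s+1-r).\tag{2}$$
Thus $E_n$ is the least energy, and $w_n$ is the number of particles times the number of holes in the open shell.

Let $\ell$ be the number of parts of $\lambda^+$, and $n_a=\lambda^+_{a+1}+\dots+\lambda^+_\ell$. For distinct $\zeta_1,\dots,\zeta_n$, put $\boldsymbol x^{(0)}=\boldsymbol\zeta$ and
$$F_n(\boldsymbol\zeta)=|\Delta(\boldsymbol\zeta)|^2\int\prod_{a=1}^{\ell-1}\frac{|\Delta(\boldsymbol x^{(a)})|^2\;\mathrm d\boldsymbol x^{(a)}}{2^{n_a}\,n_a!\,\prod_{i,j}|x^{(a-1)}_i-x^{(a)}_j|},\qquad \boldsymbol x^{(a)}\in\mathbb C^{n_a}.\tag{3}$$

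Let $H=H^{\mathrm T}$ be a random complex $N\times N$ matrix with density $f$. Its $n$-point function $\rho_n$ is defined pointwise by integrating $f$ over the matrices with $n$ prescribed eigenvalues (Sec. II of the Supplemental Material). We write $\mathbb D$ for the unit disk.

**Theorem.** Fix $2\le n\le N$ and $z_0\in\mathbb C$. Suppose that $f$ is continuous, decays faster than any power, and satisfies $f(z_0I)>0$. The function $F_n$ is finite and positive at distinct points, and integrable on $\mathbb D^n$. There is a constant $\mathcal C\in(0,\infty)$, depending on $f$, $n$, and $z_0$, such that the following hold as $\epsilon\to0$.

(a) For fixed distinct $\zeta_1,\dots,\zeta_n$,
$$\rho_n(z_0+\epsilon\boldsymbol\zeta)=[\mathcal C+o(1)]\;\epsilon^{\gamma_n}\log^{w_n}(1/\epsilon)\;F_n(\boldsymbol\zeta).\tag{4}$$

(b) The probability that $z_0+\epsilon\mathbb D$ contains at least $n$ eigenvalues is
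$$[\mathcal C+o(1)]\;\epsilon^{2n+\gamma_n}\log^{w_n}(1/\epsilon)\;\frac1{n!}\int_{\mathbb D^n}F_n .\tag{5}$$
Conditioned on this event, $H$ converges in law to a matrix whose Jordan blocks at $z_0$ almost surely have the sizes $\lambda^-$.

(c) For the Gaussian ensemble $f\propto \mathrm e^{-\operatorname{Tr}H^\dagger H}$, fix $n$ and $0<\delta<1$. Over all $N\ge n$ and $|z_0|^2\le(1-\delta)N/2$, the constant $\mathcal C$ stays between two positive numbers, and the errors $o(1)$ in Eqs. (4) and (5) are uniform.

The Gaussian spectrum fills a disk of radius $\sqrt{N/2}$ with density of order one. Part (c) therefore covers the bulk, on the scale of the mean spacing, and allows $N$ to grow arbitrarily fast as $\epsilon\to0$. The first cases are as follows.

| $n$ | Pair product $n(n-1)$ | $\gamma_n$ | $w_n$ | Jordan blocks $\lambda^-$ |
|---|---|---|---|---|
| 2 | 2 | 2 | 1 | 1,1 |
| **3** | 6 | 5 | **0** | 2,1 |
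| 4 | 12 | 10 | 2 | 2,1,1 |
| 5 | 20 | 16 | 2 | 2,2,1 |
| **6** | 30 | 23 | **0** | 3,2,1 |
| 7 | 42 | 32 | 3 | 3,2,1,1 |
| 8 | 56 | 42 | 4 | 3,2,2,1 |
| 9 | 72 | 53 | 3 | 3,3,2,1 |
| **10** | 90 | 65 | **0** | 4,3,2,1 |

The first row is the known pair law. For $n\ge3$, clusters are more likely, by a power of $1/\epsilon$, than a product of pair laws would predict. Since $E_n\sim\frac{2\sqrt2}{3}n^{3/2}$, the exponent per pair goes from $2$ at $n=2$ to $1$ as $n\to\infty$.

***Origin of the shells.—*** Near a degenerate eigenvalue with Jordan blocks $\lambda$, the spectrum is governed by a small symmetric matrix of polynomials. Its coefficients have definite scaling dimensions. Adding them shows that perturbations on the natural scale of a splitting $\epsilon$ occupy a volume of order $\epsilon^{d(\lambda)}$, where
$$d(\lambda)=2|\lambda|+\binom{|\lambda|}{2}+E(\lambda).\tag{6}$$
The Jordan types compete, and those of least energy win.

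At a closed shell there is one winner. In an open shell there are several, and they degenerate into one another as a box moves from row to row. The longest chain of such moves has $w_n$ steps. Each step contributes a scale-invariant integral, and hence one logarithm. The most degenerate end of the chain, $\lambda^-$, carries the limiting matrix, while the other end, $\lambda^+$, fixes the shape function.

A degeneracy with several Jordan blocks is known as a fragmented exceptional point [12]. It requires more fine tuning than a single block. Part (b) shows that it is nevertheless the typical limit of a collision of three or more levels.

***Shape of a cluster.—*** Equation (3) is a Coulomb integral of Dotsenko–Fateev type, and a complex analogue of the Dixon–Anderson integral [13]. With $\chi(x)=\prod_i(x-\zeta_i)$,
$$F_n=\frac{|\Delta|^2}{2}\int\frac{\mathrm d^2x}{|\chi(x)|}\quad(n=3,4),\qquad F_5=\frac{|\Delta|^2}{8}\int\frac{|x_1-x_2|^2\,\mathrm d^2x_1\,\mathrm d^2x_2}{|\chi(x_1)\chi(x_2)|}.\tag{7}$$
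For three or four levels, the correction to Ginibre's factor is thus the area of the elliptic curve $y^2=\chi(x)$, up to a constant.

The theorem also describes the Calogero state itself. Reference [5] gives the Gaussian joint density as a constant times $|\Delta|\,\Psi_{1/2}(\boldsymbol z,\mathrm i\bar{\boldsymbol z})$. Taking $n=N$ in Eq. (4) yields its behavior at total collision,
$$\Psi_{1/2}(\epsilon\boldsymbol\zeta,\mathrm i\epsilon\bar{\boldsymbol\zeta})\sim c_N\,\epsilon^{E_N}\log^{w_N}(1/\epsilon)\,F_N(\boldsymbol\zeta)/|\Delta(\boldsymbol\zeta)|,\qquad c_N>0.\tag{8}$$

***Summary and outlook.—*** We have determined the exponent, the logarithm, the shape dependence, and the limiting Jordan form for collisions of any fixed order in class AI†. They are the same for all densities covered by the theorem. These include, for $|z_0|<1$, the reflection matrix of a time-reversal-symmetric chaotic cavity, modeled as an $N\times N$ corner of a circular orthogonal matrix of size at least $2N+2$ [14]. We have not evaluated the amplitude $\mathcal C$, and we do not claim uniformity at the spectral edge. It would be interesting to find the corresponding filling rules at the origin of the chiral classes.

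---

## End Matter

### Appendix A: Three colliding levels

For the Jordan type $(2,1)$, the polynomial matrix is
$$M(x)=\begin{pmatrix}x^2+a_1x+a_2&v\\ v&x+a_3\end{pmatrix}.$$
The roots of $\det M$ are of order $\epsilon$ when $a_1,a_3\sim\epsilon$, $a_2\sim\epsilon^2$, and $v\sim\epsilon^{3/2}$. These four complex parameters fill a volume $\epsilon^{11}$. The types $(3)$ and $(1,1,1)$ each give only $\epsilon^{12}$. Hence $\gamma_3=11-6=5$.

This can be compared with the $N=3$ density of Ref. [5]. In terms of the squared gaps $a,b,c$ and $Q=(p+a)(p+b)(p+c)$, it is proportional to
$$abc\;\mathrm e^{-\sum_i|z_i|^2}\int_0^\infty \mathrm e^{-p}\,Q^{-1/2}K(1-abc/Q)\,\mathrm dp,$$
with $K$ the complete elliptic integral. Rescale $a,b,c,p$ by $\epsilon^2$. The integral converges without the factor $\mathrm e^{-p}$, so the density vanishes as $\epsilon^5$ with no logarithm, in agreement with Eq. (4).

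---

## Supplemental Material

Section I constructs the transversal families. Section II derives the asymptotics by induction over Jordan types. Section III computes the shape function and proves parts (a) and (b). Section IV proves part (c). The proofs do not use the Calogero representation.

Lebesgue measure always refers to the independent complex coefficients. The letters $c,C$ denote positive constants that may change from line to line.

### I. Transversal families

#### A. Definition and scaling

For a partition $\lambda$ with $\ell$ parts, let $\mathcal M_\lambda$ be the affine space of symmetric $\ell\times\ell$ polynomial matrices $M(x)$ such that

- $M_{ii}$ is monic of degree $\lambda_i$;
- $\deg M_{ij}<\lambda_j$ for $i<j$.

Then $\det M$ is monic of degree $|\lambda|$. The base point is $M_\lambda=\operatorname{diag}(x^{\lambda_i})$. Appending parts equal to zero only appends an identity block. For $\lambda=(1^N)$ we have $M=x-H$, so this case is the space of symmetric matrices.

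Near a point $a$, any $M$ can be brought to the form $\operatorname{diag}((x-a)^{\mu_i})$ by a congruence $P^{\mathrm T}MP$, with $P$ holomorphic and invertible. To see this, move an entry of least order to the diagonal, complete the square, repeat, and take square roots of the units. We call the partition $\mu$ the *type* of $M$ at $a$. The sum of the $p$ smallest $\mu_i$ is the least order of vanishing of a $p\times p$ minor. For $x-H$, the type lists the Jordan blocks.

For $t>0$, define the dilation
$$(t\cdot M)_{ij}(x)=t^{(\lambda_i+\lambda_j)/2}M_{ij}(x/t).$$
It multiplies the roots of $\det M$ by $t$ and preserves their types. The free coefficient of $x^p$ in $M_{ij}$ has weight $(\lambda_i+\lambda_j)/2-p\ge1$. Twice the sum of all weights is
$$\sum_{i\le j}\lambda_j(\lambda_i+1)=\frac{|\lambda|^2+\sum_i\lambda_i^2}{2}+\sum_jj\lambda_j=d(\lambda),$$
with $d(\lambda)$ as in Eq. (6). The real Jacobian of the dilation is therefore $t^{d(\lambda)}$.

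Let $|M|$ be the maximum of $|\text{coefficient}|^{1/\text{weight}}$ over the free coefficients, so that $|t\cdot M|=t|M|$.

#### B. Local normal form

**Lemma 1.** Let $M^*\in\mathcal M_\lambda$ have types $\mu^1,\dots,\mu^k$ at distinct points $a_1,\dots,a_k$. Near $M^*$ there is a holomorphic submersion
$$\Pi=(\Pi_1,\dots,\Pi_k):\mathcal M_\lambda\to\textstyle\prod_i\mathcal M_{\mu^i},\qquad \Pi_i(M^*)=M_{\mu^i},$$
such that $M(a_i+x)$ is holomorphically congruent to $\Pi_i(M)(x)$ on a fixed disk about $x=0$.

*Proof.* Consider one point, taken to be $0$, with type $\mu$. Work in the Banach algebra of power series converging absolutely on a small closed disk. Consider $(P,M)\mapsto P^{\mathrm T}MP$, with $P$ lower triangular and $M\in\mathcal M_\mu$. Its differential at $(I,M_\mu)$ sends $(Q,X)$ to the symmetric matrix with entries
$$x^{\mu_j}Q_{ji}+X_{ij}\quad(i<j),\qquad 2x^{\mu_i}Q_{ii}+X_{ii}.$$
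By division with remainder, this is an isomorphism. The inverse function theorem thus assigns to each symmetric matrix near $M_\mu$ a congruent element of $\mathcal M_\mu$, depending holomorphically on it. Composing with a congruence that diagonalizes $M^*$ defines $\Pi_i$.

At $M_\mu$, the differential of this assignment reduces entry $(i,j)$ modulo $x^{\min(\mu_i,\mu_j)}$. Consequently $\mathrm d\Pi$, extended to all symmetric polynomial matrices, has two properties. It is onto, by Hermite interpolation at the $a_i$. It also annihilates $Q^{\mathrm T}M^*+M^*Q$ for every polynomial matrix $Q$.

It remains to show that, modulo these expressions, every symmetric polynomial matrix is tangent to $\mathcal M_\lambda$. Give $x^p$ in position $(i,j)$ the degree $p-(\lambda_i+\lambda_j)/2$. Then $M^*-M_\lambda$ has only terms of negative degree. A monomial with $i\le j$ and $p\ge\lambda_j$ equals $Q^{\mathrm T}M_\lambda+M_\lambda Q$, where $Q$ has a single entry proportional to $x^{p-\lambda_j}$ in position $(j,i)$. Replacing $M_\lambda$ by $M^*$ adds only terms of lower degree. The degrees are half-integers bounded below, so the reduction terminates. ∎

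#### C. Chains of Jordan types

Fix $n$ and consider partitions of size at least $n$. Put
$$e(\lambda)=d(\lambda)-2n-\gamma_n .$$
This is a nonnegative integer, and it vanishes exactly at the ground states of size $n$.

Write $\mu\succ\lambda$ if $\mu$ is the type at $0$ of some $M\in\mathcal M_\lambda\setminus\{M_\lambda\}$.

**Lemma 2.** If $\mu\succ\lambda$, then either $|\mu|<|\lambda|$, or $|\mu|=|\lambda|$ and $\mu$ strictly dominates $\lambda$.

*Proof.* Clearly $|\mu|\le|\lambda|$. Suppose equality holds. As $t\to0$, $t\cdot M\to M_\lambda$, and orders of vanishing of minors can only increase in the limit. Hence $\mu$ dominates $\lambda$.

If $\mu=\lambda$, all entries of $M$ are divisible by $x^{\lambda_\ell}$. The degree bounds then force the last row and column to agree with those of $M_\lambda$. Removing them and repeating gives $M=M_\lambda$, a contradiction. ∎

We may therefore define recursively
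$$h'(\lambda)=\max_{\mu\succ\lambda}h(\mu),\qquad h(\lambda)=h'(\lambda)+\mathbf 1_{e(\lambda)=0},$$
with an empty maximum equal to zero.

Label a ground state $\lambda_J$ by the set $J\subset\{1,\dots,s+1\}$ of its $r$ extended rows. Define its height as $\sum_{j\in J}j-r(r+1)/2$. The height is $0$ only for $\lambda^+$, and reaches its maximum $w_n$ only for $\lambda^-$.

**Lemma 3.** The number $h(\lambda_J)$ is one more than the height of $\lambda_J$. Moreover, $h(1^N)=w_n+1$ for $N\ge n$.

*Proof.* By Lemma 2, the ground states along a $\succ$-chain increase strictly in dominance, so their heights decrease strictly. This gives both upper bounds.

If the height is positive, there is an $i\notin J$ with $i+1\in J$. Rows $i$ and $i+1$ then have the same length $p\ge1$. Replace the corresponding block of $M_{\lambda_J}$ by
$$x^{p-1}\begin{pmatrix}x-1&\mathrm i\\ \mathrm i&x+1\end{pmatrix},$$
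which has type $(p+1,p-1)$. This produces a ground state $\succ\lambda_J$ whose height is smaller by one, and proves the first claim.

Every complex matrix is similar to a symmetric one [15]. Hence $\lambda^-\succ(1^N)$ unless the two coincide, which proves the second claim. ∎

### II. Induction over Jordan types

#### A. Measures with prescribed roots

Let $\boldsymbol z\in\mathbb C^n$ have distinct entries. Near a matrix for which each $z_i$ is a simple root of $\det M$, these roots continue to holomorphic functions $z_i(M)$. By Lemma 1 they form a submersion. On the set of such matrices, define
$$\nu^\lambda_{\boldsymbol z}=\prod_{i=1}^n\delta^{2}\bigl(z_i-z_i(M)\bigr)\,\mathrm dM .$$
Matrices with a multiple root have zero volume. The coarea formula therefore shows that
$$\rho_n(\boldsymbol z)=\nu^{(1^N)}_{\boldsymbol z}(f)$$
is the $n$-point function. For Gaussian $f$ and $n=N$, it is $N!$ times the joint density in the orbit-integral form of Ref. [5].

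The measure $\nu^\lambda_{\boldsymbol z}$ is finite on compact sets, locally uniformly in $\boldsymbol z$. Indeed, Lemma 1 applied at the points $z_i$ reduces this to one prescribed root. The translation $M(x)\mapsto M(x-a)$ preserves volume in $\mathcal M_\mu$ and maps $\nu_0^\mu$ to $\nu_a^\mu$. Let $K$ be compact, and let $K'$ be the union of its translates with $|a|\le1$. Then
$$\pi\,\nu_0^\mu(K)\le\int_{\mathbb D}\nu_a^\mu(K')\,\mathrm d^2a\le|\mu|\operatorname{vol}K'<\infty .$$

Let $\eta$ be either the point mass at a tuple of distinct points or Lebesgue measure on $\mathbb D^n$. For $0<\epsilon\le1$, put
$$\omega^\lambda_\epsilon=\epsilon^{-\gamma_n}\int\nu^\lambda_{\epsilon\boldsymbol\zeta}\,\eta(\mathrm d\boldsymbol\zeta),\qquad g=\omega_1^{\lambda^+}(\mathcal M_{\lambda^+}).$$
These measures are locally finite. The dilation gives
$$\omega^\lambda_\epsilon(\varphi)=t^{e(\lambda)}\,\omega^\lambda_{\epsilon/t}(\varphi_t),\qquad \varphi_t(M):=\varphi(t\cdot M).\tag{S1}$$

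#### B. Asymptotics

Write $L=1+\log(1/\epsilon)$. Set $b_0(\epsilon)=\epsilon^{1/2}$ and $b_h(\epsilon)=L^{h-1}$ for $h\ge1$.

**Proposition 4.** We have $g<\infty$. Let $|\lambda|\ge n$ and $h=h(\lambda)$. Let $\varphi$ be continuous on $\mathcal M_\lambda$, with
$$\|\varphi\|_*:=\sup_M\,(1+|M|)^{e(\lambda)+1}|\varphi(M)|<\infty .$$

(i) $\omega^\lambda_\epsilon(|\varphi|)\le C\,b_h(\epsilon)\|\varphi\|_*$. For point masses $\eta$, the constant is locally uniform in $\boldsymbol\zeta$.

(ii) If $h\ge1$, then $L^{1-h}\omega^\lambda_\epsilon(\varphi)\to g\,\sigma^\lambda(\varphi)$. Here $\sigma^\lambda$ is a positive measure, independent of $\eta$, whose support contains $M_\lambda$. It is carried by matrices whose type at $0$ is a ground state $\mu$ with $h(\mu)=h$.

*Proof.* We use induction along $\succ$, and abbreviate $e=e(\lambda)$ and $h'=h'(\lambda)$.

*Step 1: away from the base point.* Let $M^*\ne M_\lambda$ have type $\mu$ at $0$. If $|\mu|<n$, then $\omega_\epsilon^\lambda$ vanishes near $M^*$ for small $\epsilon$. Otherwise $\mu\succ\lambda$. For $\varphi$ supported near $M^*$ and small $\epsilon$, Lemma 1 gives
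$$\omega_\epsilon^\lambda(\varphi)=\omega^\mu_\epsilon(\Pi_*\varphi),$$
where $\Pi_*\varphi$ is the continuous, compactly supported density of the image of $\varphi\,\mathrm dM$.

Apply the induction hypothesis and a partition of unity. For $\varphi$ supported in a fixed compact set avoiding $M_\lambda$, we obtain
$$\omega^\lambda_\epsilon(|\varphi|)\le C\,b_{h'}(\epsilon)\sup|\varphi|,\qquad L^{1-h'}\omega_\epsilon^\lambda(\varphi)\to g\,\sigma'(\varphi)\quad\text{if }h'\ge1.\tag{S2}$$
For $\epsilon$ bounded away from zero, the bound follows from Eq. (S1) and local finiteness.

Only neighborhoods with $h(\mu)=h'$ contribute to the limit. The measure $\sigma'$ is thus independent of $\eta$, and is carried by ground-state types with $h=h'$. Its support contains every $M^*\neq M_\lambda$ whose type satisfies $h(\mu)=h'$. Such points exist, and they form a set invariant under dilations.

*Step 2: decomposition into scales.* Choose a continuous function $\theta\ge0$ of $|M|$, supported in $1\le|M|\le2$, with $\int_0^\infty\theta(u)\,\mathrm du/u=1$. By Step 1, $\sigma'(\theta)>0$ when $h'\ge1$.

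The function $1-\int_\epsilon^\infty\theta(|M|/t)\,\mathrm dt/t$ lies in $[0,1]$ and vanishes for $|M|>2\epsilon$. By Eq. (S1), the set $|M|\le2\epsilon$ has mass $O(\epsilon^e)$. Therefore
$$\omega^\lambda_\epsilon(\varphi)=O(\epsilon^e\sup|\varphi|)+\int_\epsilon^\infty t^{e}\,\omega^\lambda_{\epsilon/t}(\theta\varphi_t)\,\frac{\mathrm dt}{t}.\tag{S3}$$
By Eq. (S2), the integrand multiplying $\mathrm dt/t$ is at most
$$C\,t^e(1+t)^{-e-1}\,b_{h'}(\epsilon/t)\,\|\varphi\|_* .$$
Integration proves (i). For (ii) there are three cases.

*Case $e\ge1$.* Here $h=h'\ge1$. Dominated convergence gives (ii), with
$$\sigma^\lambda(\varphi)=\int_0^\infty t^e\,\sigma'(\theta\varphi_t)\,\frac{\mathrm dt}t .$$
This is positive when $\varphi\ge0$ and $\varphi(M_\lambda)>0$. Dilations preserve types, so $\sigma^\lambda$ is carried as claimed.

*Case $e=0$, $h'=0$.* By Lemma 3, $\lambda=\lambda^+$. The same decomposition at $\epsilon=1$ gives
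$$\omega_1^{\lambda^+}(|M|>2R)\le C\int_R^\infty t^{-1/2}\,\frac{\mathrm dt}{t}=O(R^{-1/2}),\qquad R\ge1.\tag{S4}$$
Hence $g<\infty$. By Eq. (S1), $\omega_\epsilon^{\lambda^+}$ is the image of $\omega_1^{\lambda^+}$ under the dilation by $\epsilon$. It converges to $g$ times the unit mass at $M_{\lambda^+}$.

*Case $e=0$, $h'\ge1$.* The range $t>1$ contributes $O(L^{h'-1})$. In the remaining range, put $t=\epsilon^u$. For $0<u<1$, the function $\varphi_t$ tends to $\varphi(M_\lambda)$ uniformly on the support of $\theta$. Dominated convergence gives
$$L^{-h'}\omega_\epsilon^\lambda(\varphi)\to g\,\varphi(M_\lambda)\,\sigma'(\theta)\int_0^1(1-u)^{h'-1}\,\mathrm du .$$
Since $h=h'+1$, this is (ii), with $\sigma^\lambda$ a positive multiple of the unit mass at $M_\lambda$. ∎

By (i), the convergence in (ii) is uniform over families of test functions that are compact in the norm $\|\cdot\|_*$.

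### III. The shape function and the law at fixed size

#### A. Reduction to a Coulomb integral

For $M\in\mathcal M_\lambda$, let $\chi_a$ be the determinant obtained by deleting the first $a$ rows and columns. It is monic of degree $n_a=\lambda_{a+1}+\dots+\lambda_\ell$.

**Lemma 5.** The image of $\mathrm dM$ under $M\mapsto(\chi_0,\dots,\chi_{\ell-1})$ is
$$\mathrm d\chi_0\prod_{a=1}^{\ell-1}\frac{\mathrm d\chi_a}{2^{n_a}\,|\operatorname{Res}(\chi_{a-1},\chi_a)|},$$
where $\operatorname{Res}$ denotes the resultant.

*Proof.* Write
$$M=\begin{pmatrix}M_{11}&v^{\mathrm T}\\ v&M'\end{pmatrix},\qquad \chi_0=M_{11}\chi_1-v^{\mathrm T}(\operatorname{adj}M')\,v .$$
Fix $M'$ such that $\chi_1$ has simple roots $x_1,\dots,x_{n_1}$; this excludes a null set. Then $\operatorname{adj}M'(x_b)=u_bu_b^{\mathrm T}$ for some vectors $u_b$. The linear forms $\xi_b=u_b^{\mathrm T}v(x_b)$ satisfy $\chi_0(x_b)=-\xi_b^2$.

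We need the Jacobian of $v\mapsto\boldsymbol\xi$, a map between spaces of dimension $n_1$. The coefficient of $x^{-1}$ at infinity in $v^{\mathrm T}M'^{-1}v$ is the quadratic form
$$\sum_b\frac{\xi_b^2}{\chi_1'(x_b)} .$$
Its Gram determinant in the monomial basis is a polynomial in the coefficients of $M'$. Under dilation, this polynomial has weight
$$\sum_{i\ge2}\sum_{p=0}^{\lambda_i-1}(2p+1-\lambda_i)=0 .$$
It therefore equals its value at the base point, which is $\pm1$. It follows that the real Jacobian is $\prod_b|\chi_1'(x_b)|=|\Delta(\boldsymbol x)|^2$.

The map $\xi\mapsto y=-\xi^2$ sends $\mathrm d^2\xi$ to $\mathrm d^2y/(2|y|)$. Now divide, $\chi_0=q\chi_1+p$ with $\deg p<n_1$. Then $\mathrm d\chi_0=\mathrm dq\,\mathrm dp$, and evaluation at the roots gives $\prod_b\mathrm d^2y_b=|\Delta(\boldsymbol x)|^2\,\mathrm dp$. At fixed $v$, the quotient $q$ is a translate of $M_{11}$.

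The two Vandermonde factors cancel. Thus $\mathrm dM_{11}\,\mathrm dv$ maps to $2^{-n_1}\mathrm d\chi_0/\prod_b|\chi_0(x_b)|$. This depends on $M'$ only through $\chi_1$, so we can iterate. ∎

Passing from coefficients to roots, Lemma 5 gives
$$\nu^{\lambda^+}_{\boldsymbol\zeta}(\mathcal M_{\lambda^+})=F_n(\boldsymbol\zeta)\tag{S5}$$
for almost every $\boldsymbol\zeta$. We show that both sides are continuous at distinct points, so that the identity holds at all of them.

On the left, integrals of compactly supported continuous functions depend continuously on $\boldsymbol\zeta$, because $M\mapsto\det M$ is a submersion over polynomials with simple roots. The tails are locally uniformly small by Eq. (S4).

On the right, take $\boldsymbol\zeta'$ near $\boldsymbol\zeta$. There is a diffeomorphism of $\mathbb C$, uniformly $C^1$-close to the identity, that sends each $\zeta_i$ to $\zeta_i'$. Apply it to every integration variable in Eq. (3). All distances and Jacobians change by factors uniformly close to one. Hence $F_n$, which is finite almost everywhere, is finite and continuous at all distinct points.

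Positivity is clear from Eq. (3). Integrability on $\mathbb D^n$ is the statement $g<\infty$.

#### B. Proof of parts (a) and (b)

Apply Proposition 4 with $\lambda=(1^N)$, so that $h=w_n+1$, and with $\varphi(H)=f(z_0+H)$. Put $\mathcal C=\sigma^{(1^N)}(\varphi)$. This is finite by (i), and positive because the zero matrix lies in the support. Taking $\eta$ to be a point mass and using Eq. (S5) proves (a).

Let $\mathcal N$ count the eigenvalues in $z_0+\epsilon\mathbb D$. Taking $\eta$ to be Lebesgue measure shows that $\mathbb E\binom{\mathcal N}{n}$ has the asymptotics (5). Furthermore,
$$0\le\binom{\mathcal N}{n}-\mathbf 1_{\mathcal N\ge n}\le(n+1)\binom{\mathcal N}{n+1}.\tag{S6}$$
The expectation of the right side is of smaller order, by the same result for $n+1$; it vanishes if $N=n$. This proves Eq. (5).

Repeat the argument with $f$ multiplied by a bounded continuous function. The conditional law of $H-z_0$ then converges to $\varphi\,\sigma^{(1^N)}/\mathcal C$. By Lemma 3, the only ground state with $h=w_n+1$ is $\lambda^-$. This completes the proof of (b).

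### IV. Uniformity in the Gaussian bulk

For each fixed $N$, the allowed translates of the Gaussian form a compact family in $\|\cdot\|_*$. Part (c) therefore holds for any finite set of sizes, and we may assume $N$ is large in terms of $n$ and $\delta$.

The plan is to write $\rho_n$ as an integral over a space independent of $N$, and to dominate the integrand using the single size $2n+1$. Throughout, $m=N-n$, $\|\cdot\|$ is the Frobenius norm, and constants are independent of $N$ and $z_0$.

#### A. Integration over invariant subspaces

We use the Kac–Rice method; see Ref. [16] for its application to non-Hermitian spectra. Let the first $n$ columns of a unitary matrix $U$ span a subspace $V$, and write
$$U^{\mathrm T}HU=\begin{pmatrix}B&\Gamma^{\mathrm T}\\ \Gamma&D\end{pmatrix},\qquad U^{\mathrm T}U=\begin{pmatrix}S&T^{\mathrm T}\\ T&S'\end{pmatrix}.$$
The first matrix has the same law as $H$. The subspace $V$ is invariant, with $H|_V=A$, exactly when $B=SA$ and $\Gamma=TA$. A subspace belonging to $n$ simple eigenvalues is nondegenerate for the bilinear form $u^{\mathrm T}v$, so for such $V$ the matrix $S$ is invertible.

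Nearby subspaces are graphs of $m\times n$ matrices $Z$. Their invariance equation is
$$\Gamma+DZ-(T+S'Z)(S+T^{\mathrm T}Z)^{-1}(B+\Gamma^{\mathrm T}Z)=0 .$$
At a solution $Z=0$, its derivative in $\Gamma$ is the identity, and its derivative in $Z$ is
$$Z\mapsto(D-TAS^{-1}T^{\mathrm T})Z-(S'-TS^{-1}T^{\mathrm T})ZA .$$
Triangularize $A$, whose eigenvalues are $z_1,\dots,z_n$. We obtain the change of variables
$$\mathrm dH=\prod_i|\det(D-X_i)|^2\;\mathrm dV\,\mathrm dB\,\mathrm dD,\qquad X_i=z_iS'+T(A-z_i)S^{-1}T^{\mathrm T}.$$
This is an identity of smooth volume forms, so it also holds on each fiber with prescribed $z_i$.

We use three further facts.

- The Grassmannian has volume $\pi^{nm}\prod_{j=1}^n(j-1)!/(m+j-1)!$.
- The Gaussian density of $(B,\Gamma)$ is $c_n(2/\pi)^{nm}\mathrm e^{\|B\|^2-2\|A\|^2}$, because $\|B\|^2+\|\Gamma\|^2=\|A\|^2$.
- For Haar-distributed $U$ and $N\ge2n$, the matrix $S$ has density proportional to $\det(1-S^\dagger S)^{(N-2n-1)/2}$ on symmetric contractions [14].

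Introduce the variables
$$\hat S=\sqrt N S,\qquad \hat B=\sqrt N(B-z_0S),\qquad A_0=\hat S^{-1}\hat B=A-z_0,$$
and put $y_i=z_i-z_0$ and $Y_i=(A_0-y_i)\hat S^{-1}$. Let $\Omega$ be the space of pairs $(\hat S,\hat B)$ of symmetric matrices with $\hat S$ invertible. On it, let
$$\tilde\nu_{\boldsymbol y}=\prod_i\delta^2\bigl(y_i-y_i(A_0)\bigr)\,\mathrm d\hat S\,\mathrm d\hat B .$$
With $\Lambda_m=\mathbb E|\det D|^{2n}$, define
$$q(y,Y)=\Lambda_m^{-1/(2n)}\,\mathrm e^{-|z_0|^2-2\bar z_0y}\det\bigl(D-(z_0+y)S'-\sqrt N\,TYT^{\mathrm T}\bigr).$$
Collecting the factors gives $\rho_n(z_0+\boldsymbol y)=\tilde\nu_{\boldsymbol y}(\psi_{N,z_0})$, where
$$\psi_{N,z_0}=\kappa_N\,p_N(\hat S)\,\mathrm e^{\|SA\|^2-2\|A_0\|^2}\;\mathbb E\prod_i|q(y_i,Y_i)|^2 .\tag{S7}$$
Here $p_N$ is the density of $\hat S$, and the expectation is over $D$ and over $U$ given $S$. Using the value of $\Lambda_m$ found below, the constant is
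$$\kappa_N=c_nN^{-n(n+1)/2}\prod_{j=1}^n\frac{(j-1)!\,(m+2j-1)!}{(2j-1)!\,(m+j-1)!}.$$
Both $\kappa_N$ and the normalizing constant of $p_N$ have positive finite limits as $N\to\infty$.

#### B. Moments of the determinant

Let $X$ be symmetric, with singular values $x_1\ge\dots\ge x_m$. Then
$$\mathbb E|\det(D-X)|^{2n}=\mathbb E_t\prod_{a=1}^n\prod_{j=1}^m(t_a+x_j^2),\tag{S8}$$
where $t\in(0,\infty)^n$ has density proportional to $\Delta(t)^4\prod_at_a\mathrm e^{-2t_a}$.

This is one of the known dualities for characteristic polynomials [17,18]. For scalar $X$ it is Eq. (3.1) of Ref. [18], and the general case follows from the same identities. By Takagi factorization and continuity, we may take $X$ positive diagonal. Equations (2.15), (2.8), and (2.10) of Ref. [18] give, for Jack polynomials,
$$\mathbb E\bigl[P^{(2)}_\kappa(X^{-1}D)\,\overline{P^{(2)}_\mu(X^{-1}D)}\bigr]=\delta_{\kappa\mu}\,c_\kappa P^{(2)}_\kappa(X^{-2}),\qquad \mathbb E_tP^{(1/2)}_{\kappa'}(t)=c_\kappa P^{(1/2)}_{\kappa'}(1^n)^2,$$
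with the same hook product $c_\kappa$ in both. Expanding the two sides of Eq. (S8) by the dual Cauchy identity then gives equal terms.

At $X=0$, Selberg's integral gives $\Lambda_m=2^{-nm}\prod_{j=1}^n(m+2j-1)!/(2j-1)!$.

Let $\mathbb E^{(m)}$ refer to the law of $t$ tilted by $\prod_at_a^m$. Relative to independent gamma variables of shape $m+2$ and rate $2$, this law has density $\Delta^4/\mathbb E\Delta^4$. That density is bounded in $L^2$, because the standardized gamma variables converge to Gaussians with all moments. Consequently, under $\mathbb E^{(m)}$, we have $2t_a/m\to1$ in probability, and each fixed moment of $m/t_a$ is bounded for large $m$.

**Lemma 6.** For every $U$ and large $N$, with norms taken over $D$,
$$\|q(y,Y)\|_{L^{2n}}^2\le C\,\mathrm e^{2|y|^2}\det(1+Y^\dagger Y),\qquad \|q(0,0)\|_{L^{2n}}\ge c .$$

*Proof.* Put $z=z_0+y$ and $X=zS'+\sqrt N\,TYT^{\mathrm T}$. Let $\tau_1\ge\dots\ge\tau_n$ be the singular values of $Y$. Since $S'$ and $T$ are contractions, $x_j\le|z|+\sqrt N\tau_j$ for $j\le n$, and $x_j\le|z|$ for $j>n$. With $u_a=t_a+|z|^2$, Eq. (S8) is at most
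$$C\det(1+Y^\dagger Y)^n\;\mathbb E_t\prod_au_a^{m-n}(u_a+N)^n .$$
Change variables from $t$ to $u$. The Vandermonde factor is unchanged and $t_a\le u_a$. The last expectation is therefore at most
$$\mathrm e^{2n|z|^2}\Lambda_m\,\mathbb E^{(m)}\prod_a(1+N/t_a)^n\le C\,\mathrm e^{2n|z|^2}\Lambda_m .$$
This proves the upper bound.

For the lower bound, unitarity shows that at least $m-n$ singular values of $S'$ equal one. The same change of variables gives
$$\mathbb E|\det(D-z_0S')|^{2n}\ge\mathrm e^{2n|z_0|^2}\Lambda_m\,\mathbb E^{(m)}\prod_a\bigl(1-|z_0|^2/t_a\bigr)_+^{n+1}.$$
The last expectation is bounded below, since $|z_0|^2\le(1-\delta)N/2$. ∎

The function $q$ is holomorphic in $(y,Y)$, so Cauchy's estimates apply in $L^{2n}$. Together with Hölder's inequality and $\|SA\|^2=\|z_0\hat S+\hat B\|^2/N$, Lemma 6 gives two properties.

1. The functions $\psi_{N,z_0}$ are bounded and equicontinuous in $\hat B$, uniformly on compact subsets of $\Omega$.
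2. $\psi_{N,z_0}(\hat S,0)\ge c$ for $\|\hat S\|\le1$.

We also need a global bound. Work in a singular basis of $S$. Let $v\le1$ be a singular value, and $a$ the norm of the corresponding row of $A_0$. Maximizing over $a$ gives
$$v^2(|z_0|+a)^2-(2-\tfrac\delta2)a^2\le\frac{|z_0|^2}{1-\delta/2}\cdot\frac{2v^2}{2-v^2}.$$
On the other hand, $-\log(1-v^2)\ge2v^2/(2-v^2)$. For large $N$, the factor $p_N$ thus absorbs the growth of $\mathrm e^{\|SA\|^2}$. When all $|y_i|\le1$, we obtain
$$\psi_{N,z_0}\le\psi_*:=C\,\mathrm e^{-\delta\|\hat S\|^2/8-\delta\|A_0\|^2/2}\prod_i\det(1+Y_i^\dagger Y_i).\tag{S9}$$

#### C. Comparison with one fixed size

Let $\psi_0$ be the function (S7) for $N=2n+1$ and $z_0=0$. We claim that, for $\|\hat S\|\le1$ and $|y_i|\le1$,
$$\psi_0\ge c\,\mathrm e^{-2\|A_0\|^2}\prod_i\det(1+Y_i^\dagger Y_i).\tag{S10}$$

At this size, $p_N$ is constant on its support. The $q(y_i,Y_i)$ are polynomials in $D$ of bounded degree. A product of nonzero polynomials is nonzero, so compactness of the unit spheres gives $\mathbb E\prod_i|q|^2\ge c\prod_i\mathbb E|q|^2$. Equation (S8) with exponent $2$ gives
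$$\mathbb E|\det(D-X)|^2\ge c\det(1+X^\dagger X).$$
Finally, $T^\dagger T=1-S^\dagger S\ge\frac23$, so $x_j\ge\frac23\tau_j-1$ for $j\le n$. These three facts prove Eq. (S10).

Put $b=\sqrt\delta/2$. The map $(\hat S,\hat B)\mapsto(\hat S/k,\,b\hat B/k)$ multiplies $A_0$ and $y_i$ by $b$, and $Y_i$ by $bk$. Splitting into the regions $k-1\le\|\hat S\|\le k$, we obtain, for $|y_i|\le1$,
$$\psi_*(\hat S,\hat B)\le C\sum_{k\ge1}\mathrm e^{-\delta(k-1)^2/8}\,\psi_0(\hat S/k,\,b\hat B/k).\tag{S11}$$
The same map sends $\tilde\nu_{\boldsymbol y}$ to a constant times $k^{2n(n+1)}\tilde\nu_{b\boldsymbol y}$.

Define the normalized measures
$$\tilde\omega_\epsilon=\epsilon^{-\gamma_n}L^{-w_n}\int\tilde\nu_{\epsilon\boldsymbol\zeta}\,\eta(\mathrm d\boldsymbol\zeta).$$
By Proposition 4 at size $2n+1$, the masses $\tilde\omega_\epsilon(\psi_0)$ are bounded. The measures $\psi_0\tilde\omega_\epsilon$ are also tight on $\Omega$ as $\epsilon\to0$, as we now show.

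The limiting measure at size $2n+1$ is carried by matrices for which $0$ has multiplicity exactly $n$. These lie in the open set where the $n$ eigenvalues of least modulus have strictly smaller modulus than the rest. By Proposition 4(ii), all but an arbitrarily small mass eventually lies in a compact subset of this open set. There, for small $\epsilon$, the prescribed eigenvalues are the $n$ smallest. Their spectral subspace is continuous and nondegenerate, so $(\hat S,\hat B)$ stays in a compact subset of $\Omega$.

The series in Eq. (S11) converges against any power of $k$. Hence the measures $\psi_*\tilde\omega_\epsilon$ are likewise bounded and tight.

#### D. Proof of part (c)

Locally in $\hat S$, write $\hat S=G^{\mathrm T}G$ with $G$ continuous, and put $\hat B=G^{\mathrm T}KG$. Then $K$ is symmetric and similar to $A_0$, and $\mathrm d\hat B=|\det\hat S|^{n+1}\,\mathrm dK$. Proposition 4 for $(1^n)$ shows that $\tilde\omega_\epsilon\to g\tilde\sigma$ on compactly supported continuous functions, where
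$$\tilde\sigma=|\det\hat S|^{n+1}\,\mathrm d\hat S\;\sigma^{(1^n)}(\mathrm dK).$$

Multiply $\psi_{N,z_0}$ by a compactly supported continuous cutoff. For each $\hat S$, property 1 makes the convergence of the $K$ integral uniform in $N$ and $z_0$. Proposition 4(i) permits dominated convergence in $\hat S$. Equation (S9) and the tightness of $\psi_*\tilde\omega_\epsilon$ then allow us to remove the cutoff. We conclude that
$$\sup_{N,z_0}\bigl|\tilde\omega_\epsilon(\psi_{N,z_0})-g\,\tilde\sigma(\psi_{N,z_0})\bigr|\to0 .$$

Comparison with part (a) identifies $\mathcal C=\tilde\sigma(\psi_{N,z_0})$. This is at most $\tilde\sigma(\psi_*)$, which is finite by the boundedness just proved. It is bounded below by properties 1 and 2, because $K=0$ lies in the support of $\sigma^{(1^n)}$.

Taking $\eta$ to be a point mass gives uniformity in Eq. (4). Taking Lebesgue measure, for both $n$ and $n+1$, and applying Eq. (S6) gives uniformity in Eq. (5). ∎
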